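\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathord{\bigcirc}}
\newcommand{\Y}{\mathord{\bullet}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\R}{\mathbin{\mathsf{R}}}
\newcommand{\Si}{\mathbin{\mathsf{S}}}
\newcommand{\Tr}{\mathbin{\mathsf{T}}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\MHT}{\mathrm{MHT}}
\newcommand{\THT}{\mathrm{THT}}
\newcommand{\MEL}{\mathrm{MEL}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\yes}{\mathit{yes}}
\newcommand{\skp}{\mathit{skip}}
\newcommand{\blk}{\mathit{blk}}
\newcommand{\inn}{\mathit{in}}
\newcommand{\cp}{\mathit{cp}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

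\title{Quasi-Polynomial Translations of Metric into Temporal Equilibrium Logic with at Most One Auxiliary Atom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many auxiliary atoms are needed to translate Metric Equilibrium Logic, with time measured in states, into Temporal Equilibrium Logic with past.
For a formula of size $N$ with bounds up to $k$, Cabalar, Di\'eguez, Schaub and Schuhmann gave a translation of exponential size without auxiliary atoms, and a translation of polynomial size for finite traces with up to $2kN$ of them.
We show that size $(kN)^{O(\log N)}$ suffices without any auxiliary atom.
With a single one, the size becomes quasi-polynomial in $N\log k$, which is impossible with none.
It is even polynomial in $N\log k$ if bounded binary operators are nested to at most logarithmic depth, with no restriction on the bounded forms of \emph{eventually} and \emph{always}.
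Both translations are strongly faithful on finite and infinite traces.
They produce nested temporal formulas, not sets of rules.
\end{abstract}

\section{Introduction}

Descriptions of dynamic systems often combine defaults with deadlines and durations.
Metric Equilibrium Logic (MEL~\cite{cdss20}) provides a semantics for such descriptions in Answer Set Programming (ASP).
It adds numerical bounds to the operators of Temporal Equilibrium Logic (TEL).
For instance, a cascade of requests, each of which must soon lead to a sustained response, can be written as
\begin{equation}\label{ex}
\varphi_0=\mathit{done},\qquad
\varphi_{j+1}=\mathit{req}_j\to\Diamond_k\Box_k(\mathit{ok}_j\wedge\varphi_j).
\end{equation}

Cabalar et al.~\cite{cdss20} remove the bounds in two ways.
The first unfolds each bounded operator.
It keeps the alphabet, but it turns $\varphi_j$ into a formula with $k^{2j}$ copies of $\mathit{done}$.
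The second, which is the subject of their main theorem, gives a fresh label to each stage of the unfolding.
For a formula $\varphi$ over $\A$ of size $N$ with bounds up to $k$, it yields a temporal theory $\upsilon(\varphi)$ of size $O(kN)$ with up to $2kN$ auxiliary atoms.
For each finite length $\lambda$, the models of $\varphi$ are the restrictions of the models of this theory:
\begin{equation}\label{source}
\MHT(\varphi,\lambda)=\THT(\upsilon(\varphi),\lambda)|_{\A}.
\end{equation}
Later reductions of arbitrary metric formulas~\cite{bcdhrs26,dhss26} also introduce labels for the subformulas.

In this paper, we show that one need not choose between exponential size and many labels.
We obtain~\eqref{source} for all lengths, including $\omega$, with the following resources.
Here $n=N\lceil\log_2(k+1)\rceil$.
The parameters $b$ and $d$ are the number and the nesting depth of the bounded binary operators; bounded \emph{eventually} and \emph{always} and their past forms are not counted.
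\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Translation & Auxiliary atoms & Size\\\hline
Unfolding~\cite{cdss20} & $0$ & exponential in $N$, already for $k=2$\\
Labelling~\cite{cdss20} & up to $2kN$ & $O(kN)$\\\hline
Theorem~\ref{thm:zero} & $0$ & $(kN)^{O(\log N)}$\\
Theorem~\ref{thm:one} & $1$ & $\min\{2^d n^{O(1)},\ n^{O(\log n/\log\log n)}\}$\\
Corollary~\ref{cor:poly} & up to $1+b/\log_2 n$ & $n^{O(1)}$\\\hline
\end{tabular}
\end{center}
The atom in Theorem~\ref{thm:one} cannot be saved, since without it the size must grow at least linearly in $k$.
We do not settle whether one atom permits polynomial size for all formulas.
The proofs are collected in Appendix~\ref{sec:proofs}.

\section{Metric Equilibrium Logic}

We recall the logic of~\cite{cdss20}.
\emph{Metric formulas} over an alphabet $\A$ are given by
\[
\varphi::=p\mid\bot\mid\top\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\to\varphi\mid\X\varphi\mid\Y\varphi\mid\varphi\otimes_n\varphi,
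\]
where $p\in\A$ and $\otimes$ is one of $\U$ (\emph{until}), $\R$ (\emph{release}), $\Si$ (\emph{since}) and $\Tr$ (\emph{trigger}).
The index $n$ is either a positive integer, in which case the operator is \emph{bounded}, or the symbol $\ell$, which imposes no bound and is usually omitted.
Non-positive bounds only yield truth constants, so we leave them out.
A formula without bounded operators is \emph{temporal}.
We abbreviate
\[
\neg\varphi=\varphi\to\bot,\quad
\Diamond_n\varphi=\top\U_n\varphi,\quad
\Box_n\varphi=\bot\R_n\varphi,\quad
\blacklozenge_n\varphi=\top\Si_n\varphi,\quad
\blacksquare_n\varphi=\bot\Tr_n\varphi,
\]
and write $\X^j$ and $\Y^j$ for $j$ iterations of \emph{next} and \emph{previous}.

A \emph{trace} of length $\lambda$, where $1\le\lambda\le\omega$, is a sequence $\bT=(T_i)_{i\in[0..\lambda)}$ of subsets of $\A$.
An \emph{HT-trace} is a pair $\M=\tuple{\bH,\bT}$ of traces of the same length with $H_i\subseteq T_i$ for all $i$.
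It is \emph{total} if $\bH=\bT$.

\begin{definition}[Satisfaction]
Let $\M=\tuple{\bH,\bT}$ have length $\lambda$ and let $i\in[0..\lambda)$.
Truth constants, $\wedge$ and $\vee$ have their usual meaning, and
\begin{enumerate}
\item $\M,i\models p$ iff $p\in H_i$;
\item $\M,i\models\alpha\to\beta$ iff $\M',i\models\alpha$ implies $\M',i\models\beta$ for both $\M'\in\{\M,\tuple{\bT,\bT}\}$;
\item $\M,i\models\X\alpha$ iff $i+1<\lambda$ and $\M,i+1\models\alpha$;
\item $\M,i\models\alpha\U_n\beta$ iff, for some $j\in[0..n)$ with $i+j<\lambda$, $\beta$ holds at $i+j$ and $\alpha$ holds throughout $[i..i+j)$;
\item $\M,i\models\alpha\R_n\beta$ iff, for all $j\in[0..n)$ with $i+j<\lambda$, $\beta$ holds at $i+j$ or $\alpha$ holds somewhere in $[i..i+j)$.
\end{enumerate}
Here $\ell$ is read as $\lambda$.
The clauses for $\Y$, $\Si_n$ and $\Tr_n$ are the mirror images of the last three.
\end{definition}

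Satisfaction is \emph{persistent}: $\M,i\models\varphi$ implies $\tuple{\bT,\bT},i\models\varphi$.
Consequently, $\M,i\models\neg\neg\varphi$ iff $\tuple{\bT,\bT},i\models\varphi$~\cite{cdss20}.
Two formulas are \emph{equivalent} if they hold at the same points of all HT-traces.
The \emph{models} of $\varphi$ are the HT-traces satisfying it at $0$.
Those of length $\lambda$ form the set $\MHT(\varphi,\lambda)$, also written $\THT(\varphi,\lambda)$ if $\varphi$ is temporal.
A total model $\tuple{\bT,\bT}$ is an \emph{equilibrium model} if there is no model $\tuple{\bH,\bT}$ with $\bH\ne\bT$.
The equilibrium models of length $\lambda$ form $\MEL(\varphi,\lambda)$.
We write $|_{\A}$ for the deletion of all atoms outside $\A$.

\begin{definition}[Definitional extension]
A formula $\psi$ over an alphabet containing $\A$ is a \emph{definitional extension} of a formula $\varphi$ over $\A$ if, for every $\lambda$, the map $\M\mapsto\M|_{\A}$ is a bijection from $\MHT(\psi,\lambda)$ to $\MHT(\varphi,\lambda)$.
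\end{definition}

\begin{proposition}\label{prop:faithful}
A definitional extension $\psi$ of $\varphi$ is \emph{strongly faithful}: for every $\lambda$ and every metric formula $\varphi'$ over $\A$,
\[
\MEL(\varphi\wedge\varphi',\lambda)=\MEL(\psi\wedge\varphi',\lambda)|_{\A}.
\]
\end{proposition}

The \emph{size} $|\varphi|$ is the number of nodes of the syntax tree, so repeated subformulas are counted each time.
Abbreviations are expanded first.
This applies to $\leftrightarrow$ and to the interval operators of~\cite{cdss20}, whose lower bounds abbreviate iterated one-step operators.
Let $k_\varphi$ be the maximum of $2$ and the bounds in $\varphi$, and let
\[
\|\varphi\|=|\varphi|\cdot\lceil\log_2(k_\varphi+1)\rceil .
\]
This number is polynomial in the length of $\varphi$ with bounds written in binary.

\begin{definition}[Rank and depth]
The \emph{rank} $r(\varphi)$ of a temporal formula is $0$.
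Any other formula has rank $r(\alpha)$ if $\alpha$ is its only argument, and rank
\[
\max\{r(\alpha),\ r(\beta),\ 1+\min\{r(\alpha),r(\beta)\}\}
\]
if it has two arguments $\alpha,\beta$.
A bounded operator is \emph{proper} if its left argument is not a truth constant.
The \emph{depth} $d(\varphi)$ is the largest number of proper operators on a branch of the syntax tree.
\end{definition}

The rank is a variant of the Strahler number of a tree.
A formula of rank $r$ has at least $2^r$ leaves, so $r(\varphi)\le\log_2|\varphi|$.
For $j\ge1$, the formula $\varphi_j$ in~\eqref{ex} has rank $1$ and depth $0$.

Most of our work concerns \emph{classical formulas}.
These are built from atoms and truth constants with $\neg,\wedge,\vee,\X,\Y,\U_n,\Si_n$ and are evaluated on single traces, with Boolean negation as a unary connective.
We pass to them by the usual doubling of the alphabet~\cite{ptw01}.
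Let $\varphi^c$ result from $\varphi$ by rewriting $\alpha\to\beta$ as $\neg\alpha\vee\beta$, rewriting $\alpha\R_n\beta$ as $\neg(\neg\alpha\U_n\neg\beta)$ and likewise for $\Tr_n$, and evaluating negated truth constants.
Let a prime replace each atom $p$ by a copy $p'$.
Define $\varphi^h$ like $\varphi^c$, except that
\[
(\alpha\to\beta)^h=(\neg\alpha^h\vee\beta^h)\wedge\bigl((\alpha\to\beta)^c\bigr)'.
\]
For $\M=\tuple{\bH,\bT}$, let $\M^c$ be the trace with states $H_i\cup\{p'\mid p\in T_i\}$.

The primed atoms disappear on the way back.
Call $\M$ \emph{$\varphi$-total} if $\bH$ and $\bT$ agree on the atoms of $\varphi$, and let
\[
u=\blacksquare\Box\textstyle\bigwedge_{p\text{ in }\varphi}(p\vee\neg p).
\]
For a classical formula $\chi$, define $\chi^*$ by $(p')^*=\neg\neg p$ and $(\neg\alpha)^*=\alpha^*\to u$, keeping all other atoms and connectives.

\begin{lemma}\label{lem:ht}
Let $\varphi$ be a metric formula and let $i$ be a point of $\M=\tuple{\bH,\bT}$.
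\begin{enumerate}
\item $\tuple{\bT,\bT},i\models\varphi$ iff $\bT,i\models\varphi^c$, and $\M,i\models\varphi$ iff $\M^c,i\models\varphi^h$.
\item Both $\varphi^c$ and $\varphi^h$ have size $O(|\varphi|^2)$, rank at most $r(\varphi)+1$ and depth at most $d(\varphi)$.
\item $\M,i\models u$ iff $\M$ is $\varphi$-total.
If it is not, then $\M,i\models\chi^*$ iff $\M^c,i\models\chi$.
\end{enumerate}
\end{lemma}

\section{From Metric to Temporal Equilibrium Logic}

Unfolding is expensive because the right-hand side of
\[
a\U_2x\equiv x\vee(a\wedge\X x)
\]
contains $x$ twice.
Both translations start from the observation that one copy is enough if $a$ fails often.
In this section, formulas are classical unless they are called metric or are evaluated on HT-traces.
We allow classical traces to be indexed by any nonempty interval of integers.
Lemmas~\ref{lem:short} and~\ref{lem:cert} then have exact mirror images for the past.

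\begin{lemma}[Short runs]\label{lem:short}
Let $a$ be temporal and $L\ge1$.
For $j\in[1..L]$, put $g_j=a\wedge\Y a\wedge\dots\wedge\Y^{j-1}a\wedge\neg\Y^ja$.
On every trace where $a$ never holds at more than $L$ consecutive points, $a\U_2x$ is equivalent to
\[
g_L\U(\cdots(g_2\U(g_1\U x))\cdots).
\]
This formula contains $x$ once and has size $|x|+O(L^2(L+|a|))$.
\end{lemma}

\paragraph{Translation without auxiliary atoms.}
We first treat formulas in which all bounded operators lie on one branch.

\begin{definition}[Chain]
A \emph{chain} of length $m$ is a sequence of formulas $x_0,\dots,x_m$ in which $x_0=a_0$ and each $x_l$ with $l\ge1$ results from $x=x_{l-1}$ by one of the \emph{steps}
\[
\neg x,\quad\X x,\quad\Y x,\quad a_l\vee x,\quad a_l\U x,\quad a_l\Si x,\quad a_l\U_2x,\quad a_l\Si_2x .
\]
The \emph{guards} $a_0,\dots,a_m$ are temporal formulas.
For the first three steps we set $a_l=\bot$.
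\end{definition}

Guards may of course have long runs.
The next lemma, which is the core of the paper, finds many points at which such a run can be interrupted.
At each of them, a small formula certifies either that the next value of $x_m$ is true or that it adds nothing to the current value.

\begin{lemma}[Certificates]\label{lem:cert}
For every chain of length $m$ with guards of size at most $g$, there are temporal formulas $\yes$ and $\skp$ of size $(m+2)^{O(1)}g$, over the atoms of the guards, such that on every trace
\begin{enumerate}
\item $\yes$ implies $\X x_m$;
\item $\skp\wedge\X x_m$ implies $x_m$;
\item among any $6m+6$ consecutive points, one satisfies $\yes\vee\skp$.
\end{enumerate}
\end{lemma}

The proof evaluates the chain on a short window and labels the unknown values entering at the two ends with distinct integers.
These labels remain sorted, so the window contains a known value or two adjacent equal labels.
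The evaluation can be expressed by a small formula wherever the guards single out the beginning of a window.
Everywhere else the guards are periodic, and a separate argument applies.

By the first two properties, we have for every $a$
\begin{equation}\label{cut}
a\U_2x_m\ \equiv\ (a\wedge\yes)\vee\bigl((a\wedge\neg\yes\wedge\neg\skp)\U_2x_m\bigr).
\end{equation}
Indeed, both sides amount to $a\vee x_m$ where $\yes$ holds, and to $x_m$ where only $\skp$ holds.
Where neither holds, both are $x_m\vee(a\wedge\X x_m)$.
By the third property, Lemma~\ref{lem:short} applies to the right-hand side.

\begin{proposition}\label{prop:classical}
Every classical formula $\gamma$ is equivalent to a classical temporal formula over the same atoms of size $(k_\gamma|\gamma|)^{O(r(\gamma)+1)}$.
\end{proposition}

For a metric formula $\varphi$, let $\chi_1$ and $\chi_2$ be the formulas that this proposition provides for $\varphi^c$ and $\varphi^h$.
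We define
\[
\tau_0(\varphi)=\neg\neg\chi_1\wedge(u\vee\chi_2^*).
\]

\begin{theorem}\label{thm:zero}
For every metric formula $\varphi$, the temporal formula $\tau_0(\varphi)$ uses only atoms of $\varphi$ and is equivalent to $\varphi$ on all HT-traces.
In particular,
\[
\MHT(\varphi,\lambda)=\THT(\tau_0(\varphi),\lambda)\qquad\text{for all }\lambda\le\omega .
\]
Its size is $(k_\varphi|\varphi|)^{O(r(\varphi)+1)}$, where $r(\varphi)\le\log_2|\varphi|$.
\end{theorem}

Thus the size is quasi-polynomial in $k_\varphi|\varphi|$ in general, and polynomial for each fixed rank.
For $\varphi_j$ in~\eqref{ex}, it is $(kj)^{O(1)}$.
No translation of this kind can be polylogarithmic in $k$, as a standard stuttering argument shows (cf.~\cite{ks05}).

\begin{proposition}\label{prop:lower}
Every temporal formula over $\{p\}$ that is strongly faithful for $\Diamond_kp$ has size at least $(k-1)/2$.
\end{proposition}

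\paragraph{Translation with one auxiliary atom.}
A label records the value of one formula at every point.
We instead record information about all bounded operators, but only at widely spaced points.
This leaves enough room to write it out along a single new atom $t$, without changing the length of the trace.
Traces now start at $0$ again.

Give each occurrence $\mu$ of a bounded operator in $\varphi^c$ or $\varphi^h$ its own \emph{register} $v_\mu$ of $\lceil\log_2(k_\varphi+1)\rceil$ bits.
Let $B$ be the total number of bits, and let $P=2B+3$.
Cut the sequence of values of $t$ into blocks of length $P$; on a finite trace, the last block may be shorter.
The sequence is \emph{well formed} if each block is a prefix, possibly the whole, of a word
\[
0\,b_1\,0\,b_2\cdots0\,b_B\,0\,1\,1,
\]
and the data bits $b_j$ of the last block, if there is one, are $0$.
The \emph{checkpoints} are the positive multiples of $P$ in the trace.
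In a well-formed sequence, they are exactly the points satisfying $\cp=\Y t\wedge\Y^2t$.
The registers of a checkpoint are the data bits of the preceding block, so each bit is read by some $\Y^jt$.

Let $\gamma$ be $\varphi^c$ or $\varphi^h$.
We define a temporal formula $\widehat\gamma$ by a recursion that changes only the bounded operators.
Consider an occurrence $\mu=\alpha\U_n\beta$.
For temporal formulas $g$ and $y$, put
\begin{equation}\label{D}
D_\mu(g,y)=\bigl((g\wedge\neg\X\cp)\U_ny\bigr)\vee
\bigvee_{j=1}^{P}\Bigl(\X^j\bigl(\cp\wedge[v_\mu+j<n]\bigr)\wedge\bigwedge_{i<j}\X^ig\Bigr),
\end{equation}
where $[v_\mu+j<n]$ is a Boolean formula in the bits of the register.
The operator $\U_n$ in~\eqref{D} is shorthand.
For $n>P+1$, it stands for $\U$.
Otherwise, it stands for $n-1$ nested applications of $\U_2$, each rewritten by Lemma~\ref{lem:short} with $L=P+1$.
Thus $D_\mu(g,y)$ is temporal and contains $y$ once.
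We let $\widehat\mu$ be the shorter of
\begin{equation}\label{options}
D_\mu(\widehat\alpha,\widehat\beta)
\qquad\text{and}\qquad
(\widehat\alpha\U\widehat\beta)\wedge D_\mu(\top,\widehat\beta).
\end{equation}
Put $\alpha_\mu=\alpha$ in the first case and $\alpha_\mu=\top$ in the second.
A \emph{witness} at a point $i$ is a number $j\geq0$ such that $\beta$ holds at $i+j$ and $\alpha_\mu$ holds on $[i..i+j)$.
The register $v_\mu$ is \emph{correct} if, at every checkpoint, it contains the minimum of $n$ and all witnesses at that checkpoint.
The operator $\Si_n$ is treated in the same way, looking backwards and using the same checkpoints.

\begin{proposition}\label{prop:registers}
For $\gamma\in\{\varphi^c,\varphi^h\}$, there is a temporal formula $\Delta_\gamma$ that holds at $0$ iff the values of $t$ are well formed and all registers of $\gamma$ are correct.
In that case, $\widehat\gamma$ and $\gamma$ hold at the same points.
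The sizes of $\widehat\gamma$ and $\Delta_\gamma$ are at most
\begin{equation}\label{bound}
\min\Bigl\{2^{d(\varphi)}\|\varphi\|^{O(1)},\ \ \|\varphi\|^{O(\log\|\varphi\|/\log\log\|\varphi\|)}\Bigr\}.
\end{equation}
\end{proposition}

It remains to ensure that $t$ holds ``there'' whenever it holds ``here''.
Let $\mathit{ones}$ state that all register bits of $\varphi^h$ are $1$ at every checkpoint.
Let $\mathit{zeros}$ state that all register bits of $\varphi^c$ are $0$ at every checkpoint.
We define
\begin{gather*}
\xi_1=\Delta_{\varphi^c}\wedge\widehat{\varphi^c}\wedge\mathit{ones},\qquad
\xi_2=\Delta_{\varphi^h}\wedge\widehat{\varphi^h}\wedge\mathit{zeros},\\
\tau_1(\varphi)=\neg\neg\xi_1\wedge(u\vee\xi_2^*)\wedge\bigl(u\to\Box(t\vee\neg t)\bigr).
\end{gather*}

\begin{theorem}\label{thm:one}
For every metric formula $\varphi$ over $\A$, the temporal formula $\tau_1(\varphi)$ over $\A\cup\{t\}$ is a definitional extension of $\varphi$.
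In particular,
\[
\MHT(\varphi,\lambda)=\THT(\tau_1(\varphi),\lambda)|_{\A}\qquad\text{for all }\lambda\le\omega .
\]
Its size is bounded by~\eqref{bound}, and is therefore polynomial in $\|\varphi\|$ when $d(\varphi)=O(\log\|\varphi\|)$.
\end{theorem}

For example, labelling $\varphi_j$ as in~\cite{cdss20} takes $\Theta(kj)$ atoms.
The formula $\tau_1(\varphi_j)$ has one auxiliary atom and size $(j\log k)^{O(1)}$.
Proposition~\ref{prop:faithful} transfers both theorems to equilibrium models.

\begin{corollary}
The translations $\tau_0$ and $\tau_1$ are strongly faithful on finite and infinite traces.
\end{corollary}

Finally, some conventional labels make the size polynomial for every formula.

\begin{corollary}\label{cor:poly}
Every metric formula $\varphi$ with $b$ proper operators has a temporal definitional extension of size $\|\varphi\|^{O(1)}$ with at most $1+b/\log_2\|\varphi\|$ auxiliary atoms.
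\end{corollary}

\section{Discussion}

We have shown that the bounded operators of MEL can be removed without new atoms at a cost quasi-polynomial in the size of the formula and the values of its bounds.
With one new atom, the values of the bounds can be replaced by their logarithms.

The closest results are the two translations of Cabalar et al.~\cite{cdss20}.
Subsequent work has moved to timed traces, in which states carry arbitrary integer time stamps~\cite{bcdss24}.
Becker et al.~\cite{bcdhrs26} label the subformulas of formulas with unary metric operators and compile the result for a fixed trace length.
Di\'eguez et al.~\cite{dhss26} include binary operators with upper bounds, and label a closure of size at most $2(k^2+1)N$.
For classical logic, Hustadt et al.~\cite{hod20} translate metric into linear temporal formulas with the help of fresh propositions.
These works aim at solver input and cover a more general model of time than ours.

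Theorem~\ref{thm:zero} also applies to classical logic.
Kuhtz and Finkbeiner~\cite{kf12} note that expanding bounded operators causes two exponential blow-ups, one from copying subformulas and one from binary notation.
We find that the first is largely avoidable when the target has past operators.
A formula of length $n$ with binary bounds has a temporal equivalent of size $2^{O(n\log n)}$, and the proof of Proposition~\ref{prop:lower} shows that $2^{\Omega(n)}$ can be necessary.

Several of our tools have precedents.
The view of a branch of a formula as a monotone planar circuit comes from parallel path checking~\cite{kf12}.
Bundala and Ouaknine~\cite{bo14} evaluate such circuits by composing temporal formulas with one hole, on a trace designed for the purpose, and Lemma~\ref{lem:short} follows their idea.
What is new in Lemma~\ref{lem:cert} is that it makes this possible on an arbitrary given trace.
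Its proof uses the fingerprints of Karp and Rabin~\cite{kr87}, and its separate treatment of periodic stretches resembles that in string synchronizing sets~\cite{kk19}.
Negation relative to a fixed formula is familiar from Friedman's translation~\cite{f78}.
The second option in~\eqref{options} rests on a known equivalence, found for instance in~\cite{bcdss24}, and Corollary~\ref{cor:poly} uses Tseitin's labels~\cite{t68}.
Demri and Schnoebelen~\cite{ds02} encode many atoms by one, but they stretch the trace to do so, which~\eqref{source} does not allow.

Our results concern succinctness.
The polynomials have high degree, and the outputs are nested formulas whose conversion into rules by labelling would introduce atoms again.
Two questions remain open: whether size polynomial in $k_\varphi|\varphi|$ is always possible without auxiliary atoms, and whether size polynomial in $\|\varphi\|$ is always possible with one.

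\appendix
\section{Proofs}\label{sec:proofs}

We use two standard facts about Boolean formulas~\cite{w87}.
First, comparison and each bit of the sum of two binary numbers have formulas of size polynomial in the number of bits.
Second, every symmetric function of $n$ inputs has a formula of size $n^{O(1)}$.
By repeating and negating inputs, the second fact gives the following.
\begin{quote}
(Counting) Any condition on a sum $\sum_{j\le n}w_jy_j$, with Boolean inputs $y_j$ and fixed integer weights $|w_j|\le W$, has a formula of size polynomial in $n$ and $W$.
\end{quote}
For a classical formula $x$, we write $x(c)\in\{0,1\}$ for its value at the point $c$.

\begin{proof}[Proof of Proposition~\ref{prop:faithful}]
Restriction is also a bijection between the models of $\psi\wedge\varphi'$ and those of $\varphi\wedge\varphi'$.
Suppose that the model $\tuple{\bH^+,\bT^+}$ restricts to $\tuple{\bH,\bT}$.
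By persistence, $\tuple{\bT^+,\bT^+}$ is a model, so it is the unique model restricting to $\tuple{\bT,\bT}$.
Hence $\bT^+$ depends only on $\bT$, and $\bH^+=\bT^+$ iff $\bH=\bT$.
The bijection therefore matches the total models, and it matches the non-total models below corresponding total ones.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ht}]
The first item follows by structural induction.

For the second, $\varphi^c$ has the tree of $\varphi$ up to additional unary nodes.
The formula $\varphi^h$ adds one subtree of size $O(|\varphi|)$ for each implication, and no branch gains a proper operator.
The inequality $r(\varphi^h)\le r(\varphi)+1$ follows by induction.
Temporal formulas keep rank $0$, and raising the ranks of the arguments by at most one raises the rank of a formula by at most one.
An implication of rank $r$ thus becomes a conjunction of formulas of ranks at most $r+1$ and $r$, which has rank at most $r+1$.

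For the third, $p\vee\neg p$ fails at $j$ exactly when $p\in T_j\setminus H_j$, which gives the claim on $u$.
If $\M$ is not $\varphi$-total, then $u$ holds everywhere in $\tuple{\bT,\bT}$ and nowhere in $\M$.
So $\M,i\models\alpha^*\to u$ iff $\M,i\not\models\alpha^*$.
Moreover, $\M,i\models\neg\neg p$ iff $p\in T_i$.
Induction on $\chi$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
The formula $g_j$ holds at the $j$th point of each maximal run of $a$.
It never holds at two adjacent points, so $g_j\U y\equiv y\vee(g_j\wedge\X y)$.
View the $L$ operators as successive rounds of updates to the values of $x$.
A point outside the runs is never updated.
The $j$th point $c$ of a run is updated only in round $j$, when $c+1$, if it exists, still has its original value.
The final value at $c$ is therefore that of $x\vee(a\wedge\X x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
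We may treat the guards as distinct atoms and substitute them at the end.
Call a formula \emph{small} if it is temporal and has size $(m+2)^{O(1)}$.
Let $L=2m+2$.
Let $\sigma_l=1$ if the number of negations among steps $l+1,\dots,m$ is even, and $\sigma_l=-1$ otherwise.
In particular, $\sigma_m=1$.

\medskip\noindent\emph{Part 1: evaluation on a window.}
A \emph{window} is an interval $[i..i+L]$ contained in the trace.
Its \emph{interior} is $[i+1..i+L-1]$.
Fix a window.
We use pairs $(v,b)$ of a \emph{label} $v\in\mathbb Z\cup\{\pm\infty\}$ and a bit $b$, and write $\mathbf 0=(-\infty,0)$ and $\mathbf 1=(+\infty,1)$.
For $l=0,\dots,m$, we construct a row of pairs indexed by the interior.
Row $0$ has $\mathbf 1$ where $a_0$ holds and $\mathbf 0$ elsewhere.

To obtain row $l$, extend row $l-1$ by a pair with label $-\sigma_{l-1}l$ at $i$ and a pair with label $\sigma_{l-1}l$ at $i+L$.
Their bits are the values of $x_l$ at these points if step $l$ is $\U$ or $\Si$, and the values of $x_{l-1}$ otherwise.
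Then proceed according to step $l$.
\begin{itemize}
\item For $\neg$, replace each $(v,b)$ by $(-v,1-b)$.
\item For $\X$ or $\Y$, give each interior point the old pair of its right or left neighbour, respectively.
\item For $\vee$, put $\mathbf 1$ at the interior points satisfying $a_l$.
\item For $\U_2$, visit the interior points satisfying $a_l$ from left to right. Replace the pair at each by its componentwise maximum with the current pair of its right neighbour.
\item For $\U$, do the same, but visit the points from right to left.
\item For $\Si_2$ and $\Si$, use the mirror images of the last two rules.
\end{itemize}
Finally, discard the two end points.
The bit of row $l$ at $c$ is $x_l(c)$; for $\U$ and $\Si$, this follows from their one-step unfolding.
Denote the label by $\theta_l(c)$.

We claim that row $l$ has the following properties.
\begin{enumerate}
\item[(a)] Pairs with infinite labels are $\mathbf 0$ or $\mathbf 1$, and finite labels lie in $\{\pm1,\dots,\pm l\}$.
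\item[(b)] Along the pairs with finite labels, $\sigma_l(2v-b)$ is non-decreasing from left to right.
\end{enumerate}
Property (a) is clearly preserved, and (b) is vacuous for row $0$.
Adding the end points preserves the order, because the old finite labels have absolute value less than $l$.
Negation turns $2v-b$ into $-(2v-b)-1$, and in that case $\sigma_l=-\sigma_{l-1}$.
Shifting, discarding and overwriting by $\mathbf 1$ only remove entries from the sequence in (b).

It remains to consider replacing a pair by its maximum with a neighbour.
If one of the two is $\mathbf 1$, the result is $\mathbf 1$.
If one is $\mathbf 0$, the result is a copy of the other.
Neither case disturbs the order.
Otherwise, name the pairs so that $2v-b\le2v'-b'$.
Then $v\le v'$, the maximum is $(v',\max\{b,b'\})$, and
\[
2v-b\ \le\ 2v'-\max\{b,b'\}\ \le\ 2v'-b'.
\]
The new entry lies between the two old ones, which proves the claim.

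The interior has $2m+1$ points, and there are at most $2m$ finite labels.
By (b), the finite labels of row $m$ are non-decreasing.
So at least one of the following occurs, and each has the stated consequence by (a) or (b).
\begin{enumerate}
\item[(i)] $\theta_m(c+1)=+\infty$ for an interior point $c+1$. Then $x_m(c+1)=1$.
\item[(ii)] $\theta_m(c+1)=-\infty$ for an interior point $c+1$. Then $x_m(c+1)=0$.
\item[(iii)] $\theta_m(c)=\theta_m(c+1)$ for interior points $c$ and $c+1$. Then $x_m(c)\ge x_m(c+1)$.
\end{enumerate}

\medskip\noindent\emph{Part 2: expressing the labels.}
An \emph{anchor} is a small formula $e$ such that, on every trace, the points satisfying $e$ begin windows and are more than $L$ apart.
These windows are disjoint, and $\inn=\bigvee_{0<j<L}\Y^je$ defines the union of their interiors.
For each $s\in\{-m-\frac12,-m+\frac12,\dots,m+\frac12\}$, we define formulas $z^s_l$ such that, at all these interior points $c$,
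\begin{equation}\label{threshold}
z_l^s(c)=1\quad\text{iff}\quad\theta_l(c)>\sigma_ls .
\end{equation}
Let $z_0^s=a_0$.
Let $z_l^s$ result from applying step $l$, with guard $a_l\wedge\inn$, to
\[
(\inn\wedge z^s_{l-1})\vee(e\wedge c_1)\vee(\Y^Le\wedge c_2).
\]
Here $c_1$ and $c_2$ are the truth constants expressing $-\sigma_{l-1}l>\sigma_{l-1}s$ and $\sigma_{l-1}l>\sigma_{l-1}s$.
Comparison with a threshold turns maxima into disjunctions.
Also, no label equals a threshold, so changing the signs of both negates the comparison.
Hence~\eqref{threshold} follows by induction.

The guards $a_l\wedge\inn$ have runs shorter than $L$.
We can therefore rewrite the bounded steps by Lemma~\ref{lem:short} and its mirror image.
Then $z_l^s$ contains $z_{l-1}^s$ once, and $z_m^s$ is small.
Put
\begin{align*}
\yes_e&=\X\bigl(\inn\wedge z_m^{m+1/2}\bigr),\\
\skp_e&=\X\bigl(\inn\wedge\neg z_m^{-m-1/2}\bigr)\vee
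\Bigl(\inn\wedge\X\inn\wedge\bigwedge_s\bigl(z^s_m\leftrightarrow\X z_m^s\bigr)\Bigr).
\end{align*}
These small formulas express cases (i)--(iii).
They have the first two properties of the lemma.
Moreover, whenever $e$ holds at $i$, one of them holds somewhere in $[i..i+L]$.

\medskip\noindent\emph{Part 3: finding anchors.}
Let $w(i)$ be the number whose $L^2$ binary digits, in a fixed order, are the values at $i$ of $\X^ja_l$ for $j\in[0..2L)$ and $l\in[0..m]$.
Let $q$ be one of the first $L^3$ primes, all of which are polynomially bounded in $L$, and let $\rho\in[0..q)$.
By (Counting), a small formula $f_{q,\rho}$ expresses $w(i)\equiv\rho\pmod q$.
Then
\[
e_{q,\rho}=f_{q,\rho}\wedge\X^L\top\wedge\bigwedge_{j=1}^{L}\neg\X^jf_{q,\rho}
\]
is an anchor, and there are polynomially many of these.

Suppose that $[i..i+3L)$ lies in the trace and that $w(i)\ne w(i+j)$ for all $j\in[1..L]$.
The product of the $L$ differences is nonzero and has absolute value less than $2^{L^3}$.
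It thus has fewer than $L^3$ distinct prime divisors.
One of our primes divides none of the differences, so some $e_{q,\rho}$ holds at $i$.
The only other possibility is that, for some $\pi\in[1..L]$,
\begin{equation}\label{periodic}
a_l(c)=a_l(c+\pi)\qquad\text{for all }l\in[0..m]\text{ and }c\in[i..i+2L).
\end{equation}

\medskip\noindent\emph{Part 4: periodic stretches.}
Say that level $l$ has an \emph{edge} at $c$ if $c$ and $c+1$ are points of the trace and $x_l(c+1)-x_l(c)=\sigma_l$.
We construct a small formula $\skp_{\mathrm{per}}$ that excludes an edge at level $m$, and hence has the second property of the lemma.

The following table assigns a \emph{blocker} $\blk_l$ and a \emph{shift} $\delta_l(c)$ to each step $l$, where $a=a_l$.
\[
\begin{array}{l|cc|cc}
 &\multicolumn{2}{c|}{\sigma_l=1}&\multicolumn{2}{c}{\sigma_l=-1}\\
\text{step}&\blk_l&\delta_l(c)&\blk_l&\delta_l(c)\\\hline
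\neg x&\bot&0&\bot&0\\
\X x&\bot&1&\bot&1\\
\Y x&\bot&-1&\bot&-1\\
a\vee x&a&0&\X a&0\\
a\U x&a&0&\bot&0\\
a\Si x&\bot&0&\X a&0\\
a\U_2x&a\wedge\neg\X a&a(c)&\bot&0\\
a\Si_2x&\bot&0&\neg a\wedge\X a&-a(c)
\end{array}
\]
Let $\blk_0$ state that level $0$ has no edge; this is a formula of constant size in $a_0$.
Put $I(c)=[c-m..c+m+1]$, and consider only points $c$ for which $I(c)$ lies in the trace.
Step $l$ is \emph{quiet} at $c$ if its blocker in the table is $\bot$, or if $a_l$ is constant on $I(c)$ and $\blk_l$ fails at $c$.
The table has two properties.
\begin{enumerate}
\item[(c)] Level $l$ has no edge at a point satisfying $\blk_l$.
\item[(d)] If step $l$ is quiet at $c$, $|c'-c|<m$, and level $l$ has an edge at $c'$, then level $l-1$ has an edge at $c'+\delta_l(c)$.
\end{enumerate}
To check them, write $x=x_{l-1}$ and $y=x_l$, and note that $[c'-1..c'+2]\subseteq I(c)$.
\begin{itemize}
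\item The first three rows are immediate.
\item For $a\vee x$, the blocker makes $y$ true at the point where an edge needs it to be false.
If the step is quiet, then $a$ is false and $y=x$ on $I(c)$.
\item For $\U$ and $\U_2$ with $\sigma_l=-1$, an edge means $y(c')=1$ and $y(c'+1)=0$.
This forces $x(c'+1)=0$ and then $x(c')=1$.
\item For $\U$ with $\sigma_l=1$, we have $y(c')\ge y(c'+1)$ whenever $a(c')=1$.
If the step is quiet, then again $y=x$ on $I(c)$.
\item For $\U_2$ with $\sigma_l=1$, the blocker at $c'$ gives $y(c'+1)=x(c'+1)\le y(c')$.
If $a$ is false on $I(c)$, then $y=x$ there.
If $a$ is true on $I(c)$, then $y(c')=0$ and $y(c'+1)=1$ force $x(c'+1)=0$ and $x(c'+2)=1$.
\item The rows for $\Si$ and $\Si_2$ follow by reflection, which reverses the sign of an edge.
\end{itemize}

Let $\skp_{\mathrm{per}}$ hold at $c$ iff $I(c)$ lies in the trace and, for some $h\in[0..m]$, steps $h+1,\dots,m$ are quiet at $c$ and $\blk_h$ holds at $c+\sum_{l>h}\delta_l(c)$.
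This is a disjunction over $h$ and over the value of the sum, so it is small by (Counting).
Suppose that it holds at $c$ and that level $m$ has an edge at $c$.
We apply (d) to $l=m,\dots,h+1$, which is allowed because the displacement before step $l$ is at most $m-l<m$.
We reach an edge of level $h$ at a point satisfying $\blk_h$, contrary to (c).
So $\skp_{\mathrm{per}}$ excludes an edge at level $m$ on every trace.

Now assume~\eqref{periodic}, and let $C=[i+m..i+m+L)$.
For $c\in C$, the interval $I(c)$ lies in $[i..i+2L)$ and has $L\ge\pi$ points.
A guard that is constant on one such interval is therefore constant on $[i..i+2L)$.
Hence neither the quietness of a step nor the shift of a quiet step depends on $c\in C$.
Let $h$ be the last step that is not quiet, or $0$ if all steps are quiet.
Let $\delta$ be the total shift of the later steps.
We claim that $\blk_h$ holds somewhere in $C+\delta$.
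\begin{itemize}
\item If $h=0$, this is because edges cannot occur at two consecutive points.
\item If $h>0$ and $a_h$ is constant on $[i..i+2L)$, then $\blk_h$ holds throughout $C+\delta$, as the step is not quiet.
\item Otherwise, both patterns $01$ and $10$ of $a_h$ begin within any $\pi$ consecutive points of $C+\delta$.
Each blocker other than $\bot$ holds at the beginning of one of these patterns.
\end{itemize}
Consequently, $\skp_{\mathrm{per}}$ holds somewhere in $C$.

\medskip
Finally, let $\yes=\bigvee_e\yes_e$ and $\skp=\skp_{\mathrm{per}}\vee\bigvee_e\skp_e$, where $e$ ranges over the anchors of Part~3.
Both formulas are small, and they have the first two properties.
By Parts~2--4, one of them holds in every interval of $3L=6m+6$ points.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:classical}]
First consider a chain of length $m$ with guards of size at most $g$.
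Rewrite each step $\U_2$ by~\eqref{cut}, using the certificates of the preceding part of the original chain, and then by Lemma~\ref{lem:short}.
Treat $\Si_2$ symmetrically.
Each step now uses the previous formula once and adds $(m+2)^{O(1)}g$ symbols.
So $x_m$ has a temporal equivalent of size $(m+2)^{O(1)}g$.

Let $N=|\gamma|$ and $k=k_\gamma$.
We show by induction on $r$ that each subformula of rank at most $r$ has a temporal equivalent of size at most $S_r=N(kN)^{Cr}$, for an absolute constant $C$.
This is trivial for $r=0$.

In a subformula of rank $r\ge1$, each node has at most one argument of rank $r$.
Follow such arguments from the root for as long as possible, and then move to either argument of the last node.
The formula reached and all arguments branching off this path have rank less than $r$.
Replace them by temporal equivalents of size at most $S_{r-1}$.
The path becomes a chain of length $O(kN)$ through the equivalences
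\begin{gather*}
a\wedge x\equiv\neg(\neg a\vee\neg x),\qquad
a\U_1x\equiv x,\qquad
a\U_{n+1}x\equiv a\U_2(a\U_nx),\\
x\U_na\equiv\Diamond_na\wedge\neg\bigl(\neg a\U\neg(a\vee x)\bigr)
\end{gather*}
and their mirror images.
The last equivalence, which also holds for $n=\ell$, says that the first occurrence of $a$ comes in time and that $x$ does not fail before it.
For integer $n$, we write its guard $\Diamond_na$ as $\bigvee_{j<n}\X^ja$.
All guards then have size $O(k^2S_{r-1})$.
The first paragraph gives a temporal equivalent of size $(kN)^{O(1)}S_{r-1}$, which is at most $S_r$ for a suitable $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
The size bound follows from Lemma~\ref{lem:ht} and Proposition~\ref{prop:classical}.
The conjunct $\neg\neg\chi_1$ holds at $\M,i$ iff $\tuple{\bT,\bT},i\models\varphi$.
If $\M$ is $\varphi$-total, this is the same as $\M,i\models\varphi$, and $u$ holds.
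Otherwise, the second conjunct holds iff $\M,i\models\varphi$, by Lemma~\ref{lem:ht}.
It then implies the first conjunct by persistence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\psi$ be such a formula.
In the context $\Box(p\vee\neg p)$, the equilibrium models are exactly the total models.
So $\psi$ and $\Diamond_kp$ have the same classical models.

Let $\bT_n$ consist of $n$ empty states followed by $\{p\}$.
The \emph{$e$-type} of its point $i$ is $(\min\{i,e\},\min\{n-i,e+1\})$.
Consider a temporal formula in which $\X$ and $\Y$ are nested at most $e$ deep.
We claim that, across all $\bT_n$ with $n\ge2e+1$, its value at a point depends only on the $e$-type.

This is clear for atoms and is preserved by Boolean connectives.
For $\X$ and $\Y$, the $e$-type determines whether each neighbour exists and what its $(e-1)$-type is.
For $\U$ and $\Si$, the sequences of types differ only in the length of one nonempty block of type $(e,e+1)$, and every other type occurs once.
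Both arguments are constant on this block.
So the result is constant on it as well, and changing its length affects no value.

The formula $\psi$ distinguishes $\bT_{k-1}$ from $\bT_k$ at $0$.
Its nesting depth $e$ therefore satisfies $k-1\le2e$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:registers}]
\emph{Well-formedness.}
At the initial point and at every point satisfying $\cp$, we require
\begin{itemize}
\item $\neg\X^jt$ for each offset $j$ of a fixed $0$ in a block,
\item $\neg\X^j\neg t$ for the two offsets of a fixed $1$, and
\item $\X^P\top\vee\neg\X^jt$ for each offset of a data bit.
\end{itemize}
By induction on the blocks, this temporal formula of size $P^{O(1)}$ expresses well-formedness.
We assume from now on that it holds.

\emph{Values of the translated formulas.}
Consider $\mu=\alpha\U_n\beta$, and suppose that $\widehat\alpha$ and $\widehat\beta$ agree with $\alpha$ and $\beta$ at all points.
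Let $g=\widehat{\alpha_\mu}$.
The \emph{segment} of a point $i$ starts at $i$ and ends just before the first checkpoint after $i$, or at the end of the trace if there is none.
For $\Si_n$, read this and the following argument backwards.
In either direction, segments and the runs of the guard in~\eqref{D} have at most $P+1$ points, which justifies the shorthand used there.
The next checkpoint, if it exists, is at distance at most $P$.

The first disjunct of $D_\mu(g,\widehat\beta)$ holds at $i$ iff there is a witness $j<n$ with $i+j$ in the segment of $i$.
If $v_\mu$ is correct, the remaining disjunction holds iff there is a witness $j<n$ with $i+j$ beyond that segment.
In this case $D_\mu(g,\widehat\beta)$ agrees with $\alpha_\mu\U_n\beta$.
Considering the first occurrence of $\beta$ shows that $\alpha\U_n\beta\equiv(\alpha\U\beta)\wedge\Diamond_n\beta$.
So $\widehat\mu$ agrees with $\mu$ for either choice in~\eqref{options}.

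\emph{Checking the registers.}
Let $\Delta_\mu$ require at each checkpoint $c$ that $v_\mu(c)$ equals
\begin{enumerate}
\item $\min\{n,j\}$, if there is a least witness $j$ and $c+j$ lies in the segment of $c$;
\item $\min\{n,P+v_\mu(c')\}$, if the first case fails, there is a next checkpoint $c'$, and $g$ holds on the entire segment;
\item $n$, otherwise.
\end{enumerate}
Witnesses are expressed here through $g$ and $\widehat\beta$.
So $\Delta_\mu$ is a temporal formula of size $P^{O(1)}(|g|+|\widehat\beta|)$.

The correct values satisfy these equations, and they are the only solution.
Indeed, suppose that two solutions differ at $c$.
Then the second case applies, and they also differ at $c'$.
The smaller value at $c$ is less than $n$, so it exceeds the smaller value at $c'$ by $P$.
Repeating this argument gives an infinite descending sequence of natural numbers, which is impossible.

Let $\Delta_\gamma$ be the conjunction of the well-formedness formula and all $\Delta_\mu$.
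Induction from the innermost operators outwards shows that it has the stated meaning and that it makes $\widehat\gamma$ agree with $\gamma$.

\emph{Size.}
Choose $Q=\|\varphi\|^{O(1)}$, $Q\geq3$, such that $|D_\mu(g,y)|\le|y|+(Q-2)|g|$ for all $\mu$, $g$ and $y$.
Then
\begin{equation}\label{rec}
|\widehat\mu|\le\min\bigl\{\,|\widehat\beta|+Q|\widehat\alpha|,\ \ |\widehat\alpha|+2|\widehat\beta|+Q\,\bigr\}.
\end{equation}
Use the first term when $\alpha$ is a truth constant and the second otherwise.
Induction gives $|\widehat\gamma|\le2^{d(\gamma)}Q|\gamma|$.

Next, let $E\ge2$ be the least integer with $E^E\ge Q$, so that $E=O(\log Q/\log\log Q)$.
We show $|\widehat\gamma|\le Q|\gamma|^E$ by induction.
Only bounded operators need attention.
Write $a=|\alpha|$ and $b=|\beta|$.
If $Ea\le b$, then $Qa^E\le(Ea)^E\le Eab^{E-1}$, and the first term of~\eqref{rec} is at most
\[
Q(b^E+Eab^{E-1})\le Q(a+b)^E.
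\]
If $Ea>b$, then $b^E\le Eab^{E-1}$, and the second term is at most
\[
Q(a^E+Eab^{E-1}+b^E+1)\le Q(a+b+1)^E.
\]
Together with Lemma~\ref{lem:ht}, the two estimates give~\eqref{bound} for $\widehat\gamma$.
The size of $\Delta_\gamma$ is at most $\|\varphi\|^{O(1)}|\widehat\gamma|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The size bound follows from Proposition~\ref{prop:registers} and $|u|=O(|\varphi|)$.
Fix an HT-trace $\M=\tuple{\bH,\bT}$ over $\A$.
By Proposition~\ref{prop:registers} and Lemma~\ref{lem:ht}, we have the following.
\begin{itemize}
\item If $\tuple{\bT,\bT}$ is a model of $\varphi$, exactly one sequence $t_1$ of values of $t$ makes $\bT$ satisfy $\xi_1$. Otherwise, none does.
\item If $\M$ is a model of $\varphi$, exactly one sequence $t_2$ makes $\M^c$ satisfy $\xi_2$. Otherwise, none does.
\end{itemize}
When both exist, $t_2\le t_1$ pointwise.
Indeed, the two sequences agree outside the registers, $t_2$ is $0$ on the registers of $\varphi^c$, and $t_1$ is $1$ on those of $\varphi^h$.

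Consider an extension of $\M$ to $\A\cup\{t\}$.
The first conjunct of $\tau_1(\varphi)$ says that $t_1$ exists and gives the values of $t$ ``there''.
If $\M$ is $\varphi$-total, the second conjunct is true, and the third says that $t$ has the same values ``here''.
In this case $t_1$ exists iff $\M$ is a model of $\varphi$.
If $\M$ is not $\varphi$-total, the third conjunct is true, and the second says that $t_2$ exists and gives the values of $t$ ``here''.
If $t_2$ exists, so does $t_1$ by persistence, and $t_2\le t_1$ makes the extension an HT-trace.

In both cases, $\M$ extends to exactly one model of $\tau_1(\varphi)$ if it is a model of $\varphi$, and to none otherwise.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Let $h=\lceil\log_2\|\varphi\|\rceil$.
While the formula has depth at least $h$, choose an occurrence of a subformula $\mu$ of depth exactly $h$.
Replace it by a fresh atom $q$, and set aside the definition $\Box(q\leftrightarrow\mu)$.
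Each round removes at least $h$ proper operators and creates none, so there are at most $b/h$ rounds.

A definition forces $q$ to agree with $\mu$ both ``here'' and ``there''.
By persistence, this is possible in exactly one way.
The conjunction of the remaining formula and all definitions is therefore a definitional extension of $\varphi$.
It has size $O(|\varphi|)$ and depth at most $h$.
Applying Theorem~\ref{thm:one} to it gives the result.
\end{proof}

\end{document}
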